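# GUMBEL LIMITS FOR UNDERSMOOTHED LOCAL POLYNOMIAL QUANTILE ESTIMATORS WHENEVER $nh/\log n\to\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal deviation of the local polynomial estimator of a conditional quantile curve, or of one of its derivatives, for i.i.d. data, a scalar covariate and a fixed quantile level. With positive Lipschitz densities, a compactly supported Lipschitz kernel and an undersmoothing bandwidth $h$, we prove a Gumbel limit and build uniform confidence bands as soon as $nh/\log n\to\infty$. The usual Bahadur argument needs $nh/\log^5n\to\infty$. The classical centering requires two corrections. A skewness term enters at $nh\asymp\log^3n$, unless its coefficient vanishes. A Brownian term enters at $nh\asymp\log^2n$ if an explicit kernel constant is positive, as it is for the local linear estimator of the curve with a symmetric kernel.

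**Mathematics Subject Classification.** 62G08, 62G15, 60G70.

**Keywords and phrases.** Uniform confidence bands, conditional quantiles, moderate deviations, Pickands constant.

## 1. INTRODUCTION

Let $Y$ be a real response, $X$ a real covariate, and $Q(\alpha|x)$ the $\alpha$-th quantile of $Y$ given $X=x$. Questions on the shape of $x\mapsto Q(\alpha|x)$ involve all values of $x$ at once. They call for a band that contains the whole curve, or one of its derivatives, with a given probability, and hence for the law of the largest estimation error.

Sabbah [16, Thm. 2.2] showed that this law is asymptotically Gumbel for undersmoothed local polynomial estimators. For a curve of smoothness $s$, the bandwidth has to satisfy $nh/\log^5n\to\infty$ and $nh^{s+1}\ge c\log^2n$. The second condition is easily removed, but the first is built into the method. The standardized remainder of the uniform Bahadur representation [10, 13] is bounded by $(\log^3n/nh)^{1/4}$, and it must be $o(\log^{-1/2}n)$. Our first result is a Gumbel limit for the same statistic in which the only lower bound on the bandwidth is $nh/\log n\to\infty$. This is the usual condition for uniform consistency of kernel estimators.

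Our second result describes how the centering changes over this range. When $nh$ decreases to $\log^3n$, the tail of the estimator at a single point in general ceases to be Gaussian. A different effect appears at $\log^2n$. As $x$ moves, the fitted polynomial sweeps across observations, and near a high peak the resulting jumps add up to a Brownian motion. The Bickel–Rosenblatt constant, which belongs to differentiable processes, is then wrong even after the pointwise tails have been corrected. This effect is absent for local constant fits. It is present whenever the kernel is symmetric and the degree of the fit exceeds the order of the derivative by an odd number.

Extreme value bands for kernel estimators go back to Bickel and Rosenblatt [2], and Claeskens and Van Keilegom [5] treated local polynomial likelihood estimators. For local constant quantile estimators, see Härdle and Song [11] and, with several covariates, Chao, Proksch, Dette and Härdle [4]. Horowitz and Krishnamurthy [12] and Belloni *et al.* [1] obtain bands by resampling. To our knowledge, the available limit laws for the maximal deviation of local polynomial quantile estimators of positive degree all rest on a uniform linearization.

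We linearize only around the most likely configuration that produces an exceedance. That configuration comes from the saddlepoint method for $M$-estimators, see Field [9], Spady [17] and Portnoy [15]. The passage from one point to an interval follows the scheme of Pickands [14], which Chan and Lai [3] extended to asymptotically Gaussian fields. The constant we obtain is a generalized Pickands constant in the sense of Dębicki [6], and we handle it by the change of measure of Dieker and Yakir [7].

We observe i.i.d. copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, and $\alpha\in(0,1)$ is fixed. With $\ell_\alpha(t)=|t|+(2\alpha-1)t$, let $\widehat{\mathbf b}(x)$ be any measurable minimizer of
$$\sum_{i=1}^n\ell_\alpha\Big(Y_i-\sum_{l=0}^pb_l(X_i-x)^l\Big)K\Big(\frac{X_i-x}h\Big).$$
Its coordinate $\widehat b_j(x)$ estimates $Q_j(\alpha|x)=Q^{(j)}(\alpha|x)/j!$. Write $f$ for the density of $X$, $F(\cdot|x)$ and $f(\cdot|x)$ for the conditional distribution and density of $Y$, and $q(x)=1/f(Q(\alpha|x)|x)$. For a compact interval $\mathcal X_0$ and the constant $\sigma$ of Section 2, put
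$$N_x=nhf(x),\qquad D_n(x)=\frac{h^j\{\widehat b_j(x)-Q_j(\alpha|x)\}}{q(x)},\qquad M_n=\sup_{x\in\mathcal X_0}\frac{N_x^{1/2}|D_n(x)|}{\sigma}.$$
Let $L=\log(1/h)$ and $a_n=(2L)^{1/2}$. Under Assumptions A.1–A.5 below, we determine the sequences $b_n$ for which
$$\mathbb P\big(a_n(M_n-b_n)\le t\big)\to\exp(-2e^{-t})\qquad\text{for all }t.\tag{1.1}$$

Section 2 states the results. Appendix A contains the assumptions and the proofs.

## 2. MAIN RESULTS

Put $\omega=\alpha(1-\alpha)$, $d=p+1$, $\mathbf U(z)=(1,z,\dots,z^p)^\top$, $K_{\mathbf U}=K\mathbf U$, $\mathbf N=\int K_{\mathbf U}\mathbf U^\top$ and $\mathbf T=\int K_{\mathbf U}K_{\mathbf U}^\top$. Coordinates are numbered from $0$ to $p$, and $\mathbf e_j$ is the $j$-th unit vector. We identify $\theta\in\mathbb R^d$ with the polynomial $\theta(z)=\mathbf U(z)^\top\theta$. Thus $\|\theta\|$ is a Euclidean norm, while $|\theta|$ is a function of $z$. Define
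$$\tilde k=\mathbf e_j^\top\mathbf N^{-1}K_{\mathbf U},\qquad \sigma^2=\omega\int\tilde k^2,\qquad k=\frac{\sqrt\omega}{\sigma}\,\tilde k,\qquad\lambda=\int k'^2,$$
$$P=\mathbf N^{-1}\!\int K_{\mathbf U}\,k,\qquad\dot P=-\mathbf N^{-1}\!\int K_{\mathbf U}'\,(k-P),\qquad\chi=\int k^2|\dot P|.$$
Here $P$ is the local least squares fit to the equivalent kernel $k$, and $\dot P$ is the velocity of this fit when the window moves.

Let $\mathfrak F$ be the class of distribution functions $F$ with $F(0)=\alpha$ that have on $(-c_0,c_0)$ a $C_0$-Lipschitz density with $F'(0)=1$. We fix $c_0$ small and $C_0$ large, so that $\mathfrak F$ contains the standardized error laws
$$F_x(e)=F\big(Q(\alpha|x)+q(x)e\,\big|\,x\big),\qquad x\in\mathcal X_0.$$
For $F\in\mathfrak F$ and polynomials $\nu,\theta$, write $\varphi=K\nu$ and
$$\Lambda(\nu,\theta)=\int\big\{F(\theta)e^{(\alpha-1)\varphi}+(1-F(\theta))e^{\alpha\varphi}-1\big\}\,dz,$$
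$$\mu=(\alpha-1)F(\theta)e^{(\alpha-1)\varphi}+\alpha(1-F(\theta))e^{\alpha\varphi}.$$

**Lemma 2.1.** *Under Assumption A.3 there is $v_0>0$ such that, for $F\in\mathfrak F$ and $|v|\le v_0$, the system*
$$\nabla_\nu\Lambda=0,\qquad\nabla_\theta\Lambda=-\iota\,\mathbf e_j,\qquad\theta_j=v\tag{2.1}$$
*has a unique solution $(\nu,\theta,\iota)$ in a fixed neighbourhood of the origin. At this solution define, with $G(0)=0$,*
$$I(v)=-\Lambda(\nu,\theta),\qquad\dot\theta=-\mathbf N^{-1}\!\int K_{\mathbf U}'\,\mu,\qquad G(v)=\frac{\int\varphi^2|\dot\theta|}{(2\lambda I(v))^{1/2}}.$$
*The following statements hold uniformly over $\mathfrak F$.*

*(i) We have $\iota=I'(v)=v/\sigma^2+O(v^2)$, $\nu=\iota\mathbf N^{-1}\mathbf e_j+O(v^2)$, $\theta=\sqrt\omega\,vP/\sigma+O(v^2)$ and*
$$G(v)=\frac{\chi v^2}{\sigma^2\sqrt{\lambda\omega}}+O(|v|^3).$$

*(ii) If $F'$ is changed by at most $\epsilon\le1/2$ on $(-c_0,c_0)$ and $v$ by at most $\epsilon|v|$, then $I(v)$ and $G(v)$ change by $O(\epsilon v^2)$.*

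*(iii) If $p=0$, then $G\equiv0$ and $\chi=0$. If $K$ is symmetric and $p-j$ is odd, then $\chi>0$.*

The function $I$ governs the tail of the estimator at one point, and $G$ measures the roughness of its path near an exceedance. We write $I_x$ and $G_x$ when $F=F_x$. With $B$ a two-sided standard Brownian motion, let
$$\mathcal H(\gamma)=\mathbb E\exp\max_{t\in\mathbb R}\Big\{\sqrt\gamma\,B(t)-\frac{\gamma|t|}2-\frac{t^2}2\Big\}.$$
Clearly $\mathcal H(0)=1$ and $\mathcal H(\gamma)>1$ for $\gamma>0$. By Lemma A.7, $\mathcal H$ is continuous and $\mathcal H(\gamma)\sim\gamma\sqrt{\pi/2}$ as $\gamma\to\infty$. Finally set
$$g_n(x,v)=\frac{\sqrt\lambda}{2\pi h}\,\mathcal H\big(N_x^{1/2}G_x(v)\big)\,e^{-N_xI_x(v)},\qquad\Theta_n(u)=\sum_\pm\int_{\mathcal X_0}g_n\big(x,\pm\sigma uN_x^{-1/2}\big)\,dx.$$

**Theorem 2.2.** *Let Assumptions A.1–A.5 hold, so that the conditions on the bandwidth are $nh/\log n\to\infty$ and $nh^{2s+1}\log n\to0$. For large $n$, the equation $\Theta_n(b)=2$ has a solution in $[a_n/2,2a_n]$. A sequence $b_n$ in this interval satisfies (1.1) if and only if $\Theta_n(b_n)\to2$.*

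The unknown quantities need only be estimated with logarithmic accuracy, and a larger pilot bandwidth may be used for them.

**Theorem 2.3.** *Let Assumptions A.1–A.5 hold. Let $\widehat f$, $\widehat q$ and $\widehat F_x\in\mathfrak F$ be jointly measurable estimators such that*
$$\sup_{x\in\mathcal X_0}\Big\{|\widehat f(x)-f(x)|+|\widehat q(x)-q(x)|+\sup_{|e|<c_0}|\widehat F_x'(e)-F_x'(e)|\Big\}=o_{\mathbb P}(1/\log n).$$
*Let $\tilde b_n\in[a_n/2,2a_n]$ solve the plug-in version of $\Theta_n(b)=2$. For $0<\eta<1$ and $t_\eta=-\log\{-\log(1-\eta)/2\}$, the band*
$$j!\,\widehat b_j(x)\pm\frac{j!\,\sigma\,\widehat q(x)}{\{nh^{2j+1}\widehat f(x)\}^{1/2}}\Big(\tilde b_n+\frac{t_\eta}{a_n}\Big)$$
*contains $Q^{(j)}(\alpha|x)$ for all $x\in\mathcal X_0$ with probability tending to $1-\eta$.*

We now compare $b_n$ with the Bickel–Rosenblatt centering
$$b_n^0=a_n+a_n^{-1}\log\big(\sqrt\lambda\,|\mathcal X_0|/2\pi\big).$$

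**Corollary 2.4.** *Under Assumptions A.1–A.5, (1.1) holds with $b_n^0$ if $nh/\log^3n\to\infty$. Suppose moreover that $F_x''(0)$ exists for almost every $x$, and put*
$$S(x)=\frac{1-2\alpha}{\sqrt\omega}\int\Big(\frac{k^2P}2-\frac{k^3}6\Big)-\frac{\sqrt\omega}2F_x''(0)\int kP^2.$$
*If $nh/\log^3n\to r\in(0,\infty)$, then (1.1) holds with*
$$b_n=a_n+a_n^{-1}\log\Big\{\frac{\sqrt\lambda}{2\pi}\int_{\mathcal X_0}\cosh\Big(\frac{\sqrt8\,S(x)}{\sqrt{rf(x)}}\Big)dx\Big\}.$$
*Unless $S=0$ almost everywhere, the condition $nh/\log^3n\to\infty$ is necessary for (1.1) to hold with $b_n^0$.*

To isolate the second correction, we remove the effect of the pointwise tails by considering
$$M_n^*=\sup_{x\in\mathcal X_0}\{2N_xI_x(D_n(x))\}^{1/2},$$
with $I_x=\infty$ outside $[-v_0,v_0]$.

**Corollary 2.5.** *Let Assumptions A.1–A.5 hold, and suppose that $\chi>0$ or $p=0$. Then (1.1) holds for $M_n^*$ with*
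$$b_n=a_n+a_n^{-1}\log\Big\{\frac{\sqrt\lambda}{2\pi}\int_{\mathcal X_0}\mathcal H(\gamma_n(x))\,dx\Big\},\qquad\gamma_n(x)=\frac{2\chi\log(1/h)}{\{\lambda\omega\,nhf(x)\}^{1/2}}.$$
*If $p=0$, this centering is $b_n^0$. If $\chi>0$, it can be replaced by $b_n^0$ if and only if $nh/\log^2n\to\infty$. If $\chi>0$ and $nh/\log^2n\to0$, then $\mathbb P(a_n(M_n^*-b_n^0)\le t)\to0$ for every $t$.*

For example, the local linear estimator of the curve with the Epanechnikov kernel has $\lambda=5/2$ and $\chi=(15/32)\sqrt{5/3}$. For this estimator, $\gamma_n(x)\approx0.77\log(1/h)/\sqrt{\omega N_x}$.

These results concern deterministic bandwidths and give no rate of convergence. We do not treat the case $nh=O(\log n)$.

## APPENDIX A. ASSUMPTIONS AND PROOFS

Let $\lfloor s\rfloor$ be the largest integer strictly smaller than $s$. The letters $c$ and $C$ denote positive constants whose values may change.

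**Assumption A.1.** The compact interval $\mathcal X_0$ has positive length. On a neighbourhood of it, $X$ has a positive Lipschitz density.

**Assumption A.2.** On a neighbourhood of $\{(x,Q(\alpha|x)):x\in\mathcal X_0\}$, the density $f(y|x)$ exists, is positive and is Lipschitz in $(x,y)$.

**Assumption A.3.** The kernel is nonnegative, Lipschitz on $\mathbb R$ and supported in $[-1,1]$, with $\int K=1$.

**Assumption A.4.** For some $s\ge1$, $Q(\alpha|\cdot)$ has near $\mathcal X_0$ a derivative of order $\lfloor s\rfloor$ that is Hölder with exponent $s-\lfloor s\rfloor$. Moreover $0\le j\le\lfloor s\rfloor\le p$.

**Assumption A.5.** $nh/\log n\to\infty$ and $nh^{2s+1}\log n\to0$.

After a rescaling of $h$, Assumption A.3 covers all the kernels allowed in [16]. The undersmoothing condition is the same as there, and Assumption A.1 is weaker than the continuous differentiability of $f$ used in [16, Sect. A.1]. Assumption A.5 implies $L\asymp\log n$.

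### A.1. Proof of Theorem 2.2

The main step concerns a stationary model. Let $\Pi=\{(z_i,e_i)\}$ be a Poisson process on $\mathbb R^2$ with intensity $N\,dz\,F(de)$, where $F\in\mathfrak F$. Let $\widehat\theta_t$ minimize $\sum_iK(z_i-t)\ell_\alpha(e_i-\theta(z_i))$. Write $\theta^{[j]}=\theta^{(j)}/j!$ and $T(t)=\widehat\theta_t^{[j]}(t)$.

**Proposition A.6.** *Let $F\in\mathfrak F$, $N$ and $v$ vary so that $v\to0$, $u=(2NI(v))^{1/2}\to\infty$ and $\log N=O(\log u)$. Fix $\ell\ge1$, and let $\mathcal E(v)$ be the event that $T(t)/v>1$ for some $t\in[0,\ell]$. Then*
$$\mathbb P(\mathcal E(v))\sim\ell\,\frac{\sqrt\lambda}{2\pi}\,\mathcal H\big(N^{1/2}G(v)\big)\,e^{-u^2/2}.$$
*If $v'\sim-v$, then $\mathbb P(\mathcal E(v)\cap\mathcal E(v'))=o\{\mathbb P(\mathcal E(v))+\mathbb P(\mathcal E(v'))\}$.*

**Lemma A.7.** *Let $\Gamma$ be standard normal and independent of $B$. For $\vartheta\in[0,1]$ put*
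$$W_\vartheta(t)=(1-\vartheta)\Gamma t+\sqrt\vartheta B(t)-\frac{(1-\vartheta)^2t^2+\vartheta|t|}2,\qquad H(\vartheta)=\mathbb E\,\frac{\sup e^{W_\vartheta}}{\int e^{W_\vartheta}}.$$
*Then $H$ is positive and continuous on $[0,1]$, $H(1)=1/2$, and*
$$\lim_{\eta\downarrow0}\eta^{-1}\mathbb P\big(W_\vartheta(i\eta)<0\text{ for all integers }i\ne0\big)=H(\vartheta),$$
$$\mathcal H(\gamma)=\sqrt{2\pi}\,(1+\gamma)\,H\Big(\frac\gamma{1+\gamma}\Big).$$

These are proved in Sections A.4 and A.5. We also use two elementary facts on quantile regression. Let $\Psi(\theta)$ be the score, in coordinates centred at the window. It is a negative multiple of a subgradient of the convex objective.

* **(F1)** If $\theta^\top\Psi(\theta)<0$ on the sphere $\|\theta\|=r$, then every minimizer has norm at most $r$.
* **(F2)** Almost surely, $\|\Psi\|\le C$ at every minimizer whose graph over the window stays where the data have a density. Indeed, only observations with zero residual separate $\Psi$ from a vanishing subgradient, and there are at most $d$ of them.

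By Lemma A.7, $1\le\mathcal H(\gamma)\le C(1+\gamma)$, and $\mathcal H(\gamma')\sim\mathcal H(\gamma)$ when $\gamma'-\gamma=o(1+\gamma)$. Together with Lemma 2.1(ii), this gives a stability property.

* **(F3)** Suppose $N_xv^2=O(L)$. Relative changes of size $o(1/L)$ in $v$, $f(x)$ and $F_x'$ multiply $g_n(x,v)$ by $1+o(1)$, uniformly.

Lemma 2.1(i) gives $\log\Theta_n(u)=L-u^2/2+o(L)$ on $[a_n/2,2a_n]$. Since $\Theta_n$ is continuous, $\Theta_n(b)=2$ has a solution, and $\Theta_n(b_n)\to2$ forces $b_n\sim a_n$. For $u\sim a_n$, the expansion of $I'$ and Lemma 2.1(ii) for $G$ give
$$\Theta_n(u+t/a_n)/\Theta_n(u)\to e^{-t}\quad\text{uniformly for bounded }t.\tag{A.1}$$
It is therefore enough to prove that
$$u_n\sim a_n\ \text{ and }\ \Theta_n(u_n)\to\Theta\in(0,\infty)\quad\Longrightarrow\quad\mathbb P(M_n\le u_n)\to e^{-\Theta}.\tag{A.2}$$
This gives the "if" part. The "only if" part then follows from (A.1), because two valid centerings differ by $o(1/a_n)$. Passing to subsequences, we distinguish two cases.

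**Case 1: $nh\le L^6$.** We prove a little more than (A.2). Let $v^\pm(x)\sim\pm\sigma a_nN_x^{-1/2}$ uniformly, with $v^\pm(x')=v^\pm(x)+O(h)$ whenever $x'=x+O(h)$. Put $g_n(x)=\sum_\pm g_n(x,v^\pm(x))$. We claim that
$$\int_{\mathcal X_0}g_n(x)\,dx\to\Theta\quad\Longrightarrow\quad\mathbb P\big(v^-\le D_n\le v^+\text{ on }\mathcal X_0\big)\to e^{-\Theta}.\tag{A.3}$$

Divide $\mathcal X_0$ into blocks of length $\ell h$ separated by gaps of length $2h$. The data windows of different blocks are then disjoint. For a block starting at $x$, let $\mathcal T_x$ be the Taylor polynomial of $Q(\alpha|\cdot)$ of degree $\lfloor s\rfloor$ at $x$. Use the coordinates
$$z=(X-x)/h,\qquad e=(Y-\mathcal T_x(X))/q(x),$$
and truncate $e$ at $\pm c_0$. By Assumptions A.1, A.2 and A.4, the law of one observation has density $1+O(h)$ on the window with respect to $hf(x)\,dz\,F_x(de)$, where $F_x$ is truncated in the same way.

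Take a fixed number of blocks, and let $\pi_n=O(h)$ be the total probability of their windows. Compare the observations in these windows with independent Poisson models of parameters $(N_x,F_x)$. At a configuration of $m$ points, the likelihood ratio is
$$\frac{n!}{(n-m)!\,n^m}(1-\pi_n)^{n-m}e^{n\pi_n+O(nh^2)}(1+O(h))^m.$$
It tends to $1$ uniformly for $m\le Cnh$. Larger $m$ has probability $O(e^{-cnh})$ under both laws.

By (A.7) below, outside another event of probability $O(e^{-cnh})$, all minimizers stay inside $(-c_0,c_0)$ on the windows. Truncation then changes the objective by a constant near the minimizers, so it does not change them. Equivariance and Assumption A.4 give
$$D_n(x+th)=(1+O(h))\,T(t)+O(h^s).$$
Hence the event that $D_n$ leaves $[v^-,v^+]$ on the block lies between two events $\mathcal E(v)\cup\mathcal E(v')$, with $v,v'$ within $O(h)$ of $v^+(x),v^-(x)$. Note that $h\le L^6/n$. Proposition A.6 and (F3) now show, uniformly over distinct blocks $J_1,\dots,J_l$ with $l$ fixed, that
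$$\mathbb P(\text{exit on each of }J_1,\dots,J_l)=(1+o(1))\prod_{i\le l}\int_{J_i}g_n+O(e^{-cnh}).$$
The last term is smaller than every power of $h$, because $nh/\log n\to\infty$.

Each integral is $h^{1+o(1)}$, and by (F3) their sum over all blocks tends to $\Theta\ell/(\ell+2)$. By the method of factorial moments, the number of blocks with an exit is asymptotically Poisson with this mean. The same estimate bounds the probability of an exit in the gaps or in the last incomplete piece by $2\Theta/(\ell+2)+o(1)$. Letting $\ell\to\infty$ proves (A.3).

**Case 2: $nh>L^6$.** Here the linearization argument of [16] suffices. With $z_i=(X_i-x)/h$, put
$$\Psi_x(\theta)=\sum_iK_{\mathbf U}(z_i)\big[\alpha-\mathbb I\{Y_i\le\mathcal T_x(X_i)+q(x)\theta(z_i)\}\big].$$
Let $\Psi_x^0$ be the same sum with the indicator $\mathbb I\{Y_i\le Q(\alpha|X_i)\}$. Let $r=A(L/nh)^{1/2}$ with $A$ large, and note that $h^s=o(r)$.

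For a bounded VC-type class with second moments at most $\varsigma^2\ge1/n$, the supremum of the centred sums is $O_{\mathbb P}((n\varsigma^2\log n)^{1/2}+\log n)$, see [8, Prop. 1]. Thus $\sup_x\|\Psi_x^0\|=O_{\mathbb P}((nhL)^{1/2})$. With $\varsigma^2=Chr$ we also get, uniformly in $x$ and $\|\theta\|\le r$,
$$\Psi_x(\theta)=\Psi^0_x-N_x\mathbf N\theta+O\big(nh(h^s+rh+r^2)\big)+O_{\mathbb P}\big((nhrL)^{1/2}\big).$$
Both remainders are $o_{\mathbb P}((nh/L)^{1/2})$. By (F1) and (F2), uniformly in $x$,
$$N_x^{1/2}D_n(x)=N_x^{-1/2}\mathbf e_j^\top\mathbf N^{-1}\Psi_x^0+o_{\mathbb P}(1/a_n).$$

As in [16, Sect. A.1], Tusnády's theorem [19] approximates the process $n^{-1/2}\sum_i[\alpha-\mathbb I\{Y_i\le Q(\alpha|X_i)\}]\mathbb I\{X_i\le x\}$ by $\sqrt\omega$ times a Brownian motion at time $\mathbb P(X\le x)$. The uniform error is $O_{\mathbb P}(n^{-1/2}\log^2n)$. Integration by parts and the Lipschitz property of $f$ then give
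$$N_x^{1/2}D_n(x)/\sigma=\int k(z-x/h)\,dB(z)+O_{\mathbb P}\big(L^2(nh)^{-1/2}+hL^{1/2}\big)+o_{\mathbb P}(1/a_n).$$

The integral is a stationary Gaussian process in $x/h$, with compactly supported correlation $1-\lambda t^2/2+o(t^2)$. By [2, Thm. A1 and Cor. A1], its modulus stays below $u_n$ on $\mathcal X_0$ with probability tending to $e^{-\Theta}$ whenever $|\mathcal X_0|\sqrt\lambda\,e^{-u_n^2/2}/(\pi h)\to\Theta$. In the present case this quantity is asymptotic to $\Theta_n(u_n)$, by Lemma 2.1(i). This proves (A.2). ∎

### A.2. Proof of Theorem 2.3

By (F3), the ratio of the plug-in version to $\Theta_n$ tends to $1$ in probability, uniformly on $[a_n/2,2a_n]$. So $\tilde b_n$ exists with probability tending to one, and $\Theta_n(\tilde b_n)\to2$ in probability.

Let $\Theta_n(b_n)=2$. By Theorem 2.2, every deterministic $b_n'$ in this interval with $\Theta_n(b_n')\to2$ satisfies $a_n(b_n'-b_n)\to0$. Hence $a_n(\tilde b_n-b_n)=o_{\mathbb P}(1)$. Estimating $f$ and $q$ changes $M_n$ by $o_{\mathbb P}(a_n/L)=o_{\mathbb P}(1/a_n)$, and (1.1) concludes. ∎

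#### A.2.1. Proof of Corollary 2.4

If $nh/\log^3n$ is bounded away from zero, the argument of $\mathcal H$ in $\Theta_n$ tends to zero uniformly. Also
$$N_xI_x(\pm\sigma uN_x^{-1/2})=u^2/2+O(u^3N_x^{-1/2}).$$
The first claim follows from Theorem 2.2.

When $F''(0)$ exists, the expansion of $\Lambda$ up to order three is
$$\int\Big(\frac{\omega\varphi^2}2-\varphi\theta\Big)+\int\Big\{(1-2\alpha)\Big(\frac{\varphi^2\theta}2-\frac{\omega\varphi^3}6\Big)-\frac{F''(0)}2\varphi\theta^2\Big\}.$$
Under the constraint $\theta_j=\sigma\delta$, the quadratic part is stationary at $\varphi=\delta k/\sqrt\omega$, $\theta=\delta\sqrt\omega P$. The solution of (2.1) is within $O(\delta^2)$ of this point. Hence
$$I_x(\sigma\delta)=\delta^2/2-S(x)\delta^3+o(\delta^3).$$
If $nh/\log^3n\to r\in(0,\infty)$, then $L\sim\log n$, and dominated convergence gives $\Theta_n(b_n)\to2$ for the stated $b_n$.

Suppose that $S\ne0$ on a set of positive measure. Along a subsequence with $r\in(0,\infty)$, $\Theta_n(b_n^0)$ has a limit larger than $2$. Along a subsequence with $r=0$ it tends to infinity, by Fatou's lemma and $\mathcal H\ge1$. Theorem 2.2 gives the necessity. ∎

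#### A.2.2. Proof of Corollary 2.5

If $nh>L^6$, then $M_n^*=M_n+O_{\mathbb P}(L(nh)^{-1/2})$ and $\gamma_n\to0$, so Corollary 2.4 applies.

Otherwise, let $v^-(x)<0<v^+(x)$ solve $2N_xI_x(v)=(b_n+t/a_n)^2$. By Lemma 2.1 these functions satisfy the conditions of (A.3), and $N_x^{1/2}G_x(v^\pm(x))=(1+o(1))\gamma_n(x)$ uniformly. The logarithm in $b_n$ is $O(\log L)$, so $\int g_n\to2e^{-t}$. Now (A.3) gives the limit. The remaining claims follow from the properties of $\mathcal H$ listed before Theorem 2.2. ∎

### A.3. Proof of Lemma 2.1

We have
$$\nabla_\nu\Lambda=\int K_{\mathbf U}\,\mu,\qquad-\nabla_\theta\Lambda=\int\mathbf U\,F'(\theta)\big(e^{\alpha\varphi}-e^{(\alpha-1)\varphi}\big).$$
Their linear parts are $\omega\mathbf T\nu-\mathbf N\theta$ and $\mathbf N\nu$. The remainders vanish at the origin and have Lipschitz constant $O(r)$ on the ball of radius $r$. The linearized system is invertible, with solution $\iota=v/\sigma^2$, $\nu=\iota\mathbf N^{-1}\mathbf e_j$, $\theta=\sqrt\omega\,vP/\sigma$.

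The contraction principle gives existence, uniqueness, Lipschitz dependence on $v$ and the first three expansions. The chain rule gives $I'=\iota$. Since $\mu=\omega\varphi-\theta+O(v^2)$, we get $\dot\theta=\sqrt\omega\,v\dot P/\sigma+O(v^2)$, and the expansion of $G$ follows.

A change as in (ii) perturbs the equations by $O(\epsilon|v|)$, because $F(0)=\alpha$ throughout $\mathfrak F$. It therefore moves $\nu$, $\theta$, $\iota$ and $\dot\theta$ by $O(\epsilon|v|)$. This gives (ii).

The integrand of $\Lambda$ is Lipschitz in $z$ with compact support, so its derivative integrates to zero. With (2.1), this gives the identity
$$-\nu^\top\mathbf N\dot\theta=\int\varphi'\mu=\int\theta'F'(\theta)\big(e^{\alpha\varphi}-e^{(\alpha-1)\varphi}\big)=\iota\,(\theta')_j.\tag{A.4}$$
For $p=0$ the right side is zero. So $\dot\theta=0$, $G\equiv0$ and $\chi=0$.

If $K$ is symmetric and $p-j$ is odd, then $\mathbf N^{-1}\mathbf e_j$ has degree at most $p-1$. Hence $zk=Kw$ for a polynomial $w$ of degree at most $p$. Integration against $\tilde k$ extracts the $j$-th coefficient of such a polynomial, so $\int zkP'=j\int kP=j$. Therefore
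$$-w^\top\mathbf N\dot P=\int(zk)'(k-P)=\tfrac12+j\ne0,$$
and $\chi>0$. ∎

### A.4. Proof of Proposition A.6

The reflection $e\mapsto-e$, $\alpha\mapsto1-\alpha$ lets us take $v>0$. Order the minimizers lexicographically by the coefficients of $\theta(t+\cdot)$, starting with the $j$-th. Every choice of $T(t)$ lies between those given by the first and last minimizers. We may therefore use one of these two rules, and $T$ is then stationary. If the set of minimizers is unbounded, put $\widehat\theta_t=0$. This case is negligible by (A.7).

In this section $s$ denotes a rescaled time. Let $(\nu,\theta^*,\iota)$ solve (2.1). Keep $\nu$, $\varphi$ and $\dot\theta$ fixed, and write $\mu_\theta$ for $\mu$ at $(\nu,\theta)$. Put
$$\delta=\frac u{\sqrt N},\qquad m=\delta^{-1/2},\qquad\beta=N\!\int\varphi^2|\dot\theta|,\qquad\tau=\frac1{\sqrt\lambda\,u+\beta},\qquad p_0=\frac{e^{-u^2/2}}{u\sqrt{2\pi}},$$
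$$\rho(t)=\int k(z)k(z-t)\,dz,\qquad\Delta(t)=u^2(1-\rho(t))+\frac{\beta|t|}2,\qquad V(t)=N\iota\,(T(t)-v).$$
By Lemma 2.1, $\delta\to0$, $\iota\sigma=\delta+O(\delta^2)$, and $\nu$, $\theta^*$, $\dot\theta$ are $O(\delta)$. Equivalence of norms gives $\beta\asymp N\delta^2\|\dot\theta\|$. Hence
$$\Delta(t)\asymp N\delta^2\big(t^2+|t|\,\|\dot\theta\|\big),\qquad|t|\le\ell.\tag{A.5}$$
In particular $\Delta(s\tau)\le C|s|$ for $|s|\le1$, and $\Delta(s\tau)\ge c|s|$ for $1\le|s|\le\ell/\tau$. The quantities $N$, $1/\delta$ and $1/\tau$ are bounded by a power of $u$.

Write $\tilde\Pi$ for a Poisson process minus its intensity. If a bounded VC-type class $\mathcal G$ vanishes outside a set of intensity at most $n_0$, where $n_0\ge1$, then
$$\mathbb P\Big(\sup_{g\in\mathcal G}|\tilde\Pi g|>x\sqrt{n_0}\Big)\le C\exp\{-c\min(x^2,x\sqrt{n_0})\}.\tag{A.6}$$
Indeed, given their number, the points in this set are i.i.d., and the supremum of their empirical process has a tail $Ce^{-cx^2}$ [20, Thm. 2.14.9]. Their number obeys Bernstein's inequality. All the classes used below are built from translates of a Lipschitz function and from subgraphs of polynomials, so they are of VC type.

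The score at $t$ is
$$\Psi_t(\theta)=\sum_iK_{\mathbf U}(z_i-t)\,\psi_\theta(z_i,e_i),\qquad\psi_\theta(z,e)=\alpha-\mathbb I\{e\le\theta(z)\}.$$
For small $\theta$ we have $\theta(t+\cdot)^\top\mathbb E\Psi_t(\theta)\le-cN\|\theta\|^2$. By (F1) and (A.6), for $r\le c$,
$$\mathbb P\big(\text{some minimizer at some }|t|\le\ell\text{ has norm}>r\big)\le Ce^{-cNr^2}.\tag{A.7}$$
So there is an event $\Omega_0$, with $\mathbb P(\Omega_0^c)\le e^{-u^2}$, on which $\|\widehat\theta_t\|\le C\delta$ and, by (F2), $\|\Psi_t(\widehat\theta_t)\|\le C$ for all $|t|\le\ell$.

**Step 1: change of measure.** Fix $\theta=\theta^*+y$ with $\|y\|\le C\delta$, and put $\bar y=\sqrt N\|y\|$. Let $\mathbb P_\theta$ be the Poisson law whose intensity is multiplied by $e^{\varphi\psi_\theta}$. From now on $\tilde\Pi$ is compensated with this intensity. For any event $A$,
$$\mathbb P(A)=e^{N\Lambda(\nu,\theta)}\,\mathbb E_\theta\big[e^{-\nu^\top\Psi_0(\theta)};A\big].\tag{A.8}$$
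The gradient $\nabla_\theta\Lambda(\nu,\cdot)$ has Lipschitz constant $O(\delta)$, and $\mu_\theta-\mu_{\theta^*}=-y+O(\delta\|y\|)$. So (2.1) gives
$$N\Lambda(\nu,\theta)=-\frac{u^2}2-N\iota y_j+O(\delta\bar y^2),\qquad\mathbb E_\theta\Psi_0(\theta)=-N\mathbf Ny+O(N\delta\|y\|).\tag{A.9}$$

Under $\mathbb P_\theta$, split $\Pi$ into two independent halves $\Pi^1,\Pi^2$ of equal intensity. The characteristic function of the score of one half has modulus at most $e^{-cN\|a\|^2}$ for $\|a\|\le c$. By Fourier inversion, this score falls in any given unit ball with probability $O(N^{-d/2})$.

Let $\zeta$ be a seminorm of $\tilde\Pi$. If $\zeta\ge x$, then $\zeta\ge x/2$ on one of the halves. Conditioning on that half gives, for $r\ge1$,
$$\mathbb P_\theta\big(\|\Psi_0(\theta)\|\le r,\ \zeta\ge x\big)\le C\Big(\frac r{\sqrt N}\Big)^d\,\mathbb P_\theta\big(\zeta(\tilde\Pi^1)\ge x/2\big).\tag{A.10}$$
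Call $\zeta$ *tame* if the last probability is at most $Ce^{-cx}$, uniformly in all parameters. Finite sums of tame variables are tame. Put
$$\boldsymbol\xi(t)=\tilde\Pi\big[\{K_{\mathbf U}(\cdot-t)-K_{\mathbf U}\}\psi_\theta\big],\qquad t_*=\delta^2\tau,$$
$$\zeta_0=\frac1m\big|\tilde\Pi\{|z|\le2,\ |e-\theta(z)|\le Cm/N\}\big|+\frac1{t_*\sqrt N}\int_0^{t_*}\|\boldsymbol\xi'(t)\|\,dt.$$
The variable $\zeta_0$ is tame, by (A.6) and Jensen's inequality. For a large constant $C_1$, let
$$A_\theta=\{\|\Psi_0(\theta)\|\le C_1m(1+\bar y+\zeta_0)\}.$$
We claim that for every tame $\zeta$ and every $x\ge0$,
$$\mathbb P(A_\theta,\ \zeta\ge x)\le C\Big(\frac m{\sqrt N}\Big)^d\exp\Big\{-\frac{u^2}2-N\iota y_j-c\bar y^2-cx\Big\}.\tag{A.11}$$

Consider the part of $A_\theta$ where $i\le\zeta+\zeta_0<i+1$. There $\|\Psi_0(\theta)\|\le r_i=C_1m(2+\bar y+i)$, and the weight $e^{-\nu^\top\Psi_0(\theta)}$ is at most $\exp\{C\delta^{1/2}(2+\bar y+i)\}$. By (A.10), this part has $\mathbb P_\theta$-probability at most $C(r_i/\sqrt N)^de^{-ci}$.

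If $i\le\bar y^2$, then $r_i/\sqrt N=o(1+\bar y)$, since $\bar y\le Cu$. By (A.9), the centred score then has norm at least $\sqrt N(c\bar y-1)$. Applying (A.10) to this seminorm, and then (A.6), we may replace $e^{-ci}$ by $e^{-c\bar y^2}$. In all cases the probability is at most $C(r_i/\sqrt N)^de^{-c(i+\bar y^2)}$. Summing over $i>x-1$ and using (A.8) and (A.9) proves (A.11).

**Step 2: motion of the fitted polynomial.** Fix $|t|\le\ell$ and write $\Delta=\Delta(t)$. Put
$$R=\frac{(\Delta+\delta)^{1/2}}\delta,\qquad\mathbf E_t(w)=\tilde\Pi\big[K_{\mathbf U}(\cdot-t)(\psi_\theta-\psi_{\theta+w})\big].$$
By (A.5), $m+\sqrt N|t|\le CR$ and $N|t|\|\dot\theta\|\le CR^2$. Let
$$Z=1+\bar y+\zeta_0+\frac{\|\boldsymbol\xi(t)\|}R+\sup_{\|w\|\le C\delta}\frac{\|\mathbf E_t(w)\|}{R\,(1+N\|w\|/R^2)^{2/3}}.$$
The last three terms are tame. For the supremum, apply (A.6) on $N\|w\|\le2^iR^2$ with $n_0=C2^iR^2$, and sum over $i\ge0$.

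We work on $A_\theta\cap\Omega_0$ with $w=\widehat\theta_t-\theta$, so that $\|w\|\le C\delta$. By the definitions,
$$\Psi_t(\theta+w)-\Psi_0(\theta)=N\!\int\{K_{\mathbf U}(\cdot-t)-K_{\mathbf U}\}\mu_\theta-N\!\int K_{\mathbf U}(\cdot-t)J+\boldsymbol\xi(t)-\mathbf E_t(w).\tag{A.12}$$
Here, with $a=F'(\theta^*)\{1+(\alpha-\frac12)\varphi\}$,
$$\begin{aligned}J&=\{F(\theta+w)-F(\theta)\}\,e^{\varphi(\alpha-\mathbb I\{w<0\})}\\&=aw+\tfrac12\varphi|w|+O\big(\|w\|(\delta^2+\|w\|+\|y\|)\big).\end{aligned}\tag{A.13}$$

The function $\mu_{\theta^*}$ has Lipschitz constant $O(\delta)$. So the first integral in (A.12) equals
$$t\,\mathbf N\dot\theta+O(\delta t^2+|t|\|y\|).\tag{A.14}$$
The second equals $\mathbf N\,w(t+\cdot)+O(\delta\|w\|)$. Solving for $w$ and using (A.5), we get
$$N\|w-t\dot\theta\|\le C\big(\Delta/\delta+ZR+\|\mathbf E_t(w)\|\big).$$
Thus $x=N\|w\|/R^2$ satisfies $x\le CZ(1+x)^{2/3}$, so $x\le CZ^3$. It follows that
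$$\|\mathbf E_t(w)\|\le CZ^3R,\qquad N\|w-t\dot\theta\|\le C(\Delta/\delta+Z^3R).\tag{A.15}$$

We need more precision in the direction $\nu$. Multiply (A.12) by $\nu^\top$, and write $\varphi_t=\varphi(\cdot-t)$ and $\tilde k_t=\tilde k(\cdot-t)$. We treat the two integrals in turn.

The function $a$ has Lipschitz constant $O(\delta)$, and $\varphi a=F'(\theta^*)(e^{\alpha\varphi}-e^{(\alpha-1)\varphi})+O(\delta^3)$. The second equation of (2.1) therefore gives
$$\int\varphi_t\,a\,w=\iota\,w^{[j]}(t)+O\big(\delta^2\|w\|(\delta+|t|)\big).\tag{A.16}$$

Next let
$$\Phi_\theta(t)=\int(\varphi_t-\varphi)\mu_\theta+\iota\{\theta^{[j]}(t)-\theta^{[j]}(0)\}.$$
Identity (A.4) says precisely that $\Phi_{\theta^*}'(0)=0$. We have $\theta^{[j]}(t)=\int\tilde k_t\theta$. Both $\mu_{\theta^*}-\omega\varphi+\theta^*$ and $\varphi-\iota\tilde k$ have Lipschitz constant $O(\delta^2)$. Hence $\Phi_{\theta^*}(t)-\omega\int(\varphi_t-\varphi)\varphi$ is, up to a constant, a sum of two convolutions with second derivative $O(\delta^3)$. It vanishes at $0$ together with its first derivative, so it is $O(\delta^3t^2)$. Moreover,
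$$\omega\int(\varphi_t-\varphi)\varphi=-\frac\omega2\int(\varphi_t-\varphi)^2=-\delta^2(1-\rho(t))+O(\delta^3t^2).$$
In $\Phi_\theta-\Phi_{\theta^*}$ the leading terms $\mp\iota\int(\tilde k_t-\tilde k)y$ cancel. Altogether,
$$\Phi_\theta(t)=-\delta^2(1-\rho(t))+O(\delta^3t^2+\delta^2|t|\|y\|).\tag{A.17}$$

Finally,
$$N\!\int\varphi_t\varphi|w|=\beta|t|+O\big(N\delta^3t^2+N\delta^2\|w-t\dot\theta\|\big).$$
We insert this, (A.13), (A.16) and (A.17) into (A.12), and use $T(t)=\theta^{[j]}(t)+w^{[j]}(t)$. Since $w$, $y$ and $\dot\theta$ are $O(\delta)$, the error terms add up to at most
$$C\big\{\delta mZ+N\delta^3(t^2+|t|\|\dot\theta\|)+N\delta^2|t|\|y\|+N\delta^2\|w-t\dot\theta\|\big\}.$$
By (A.5) and (A.15), we obtain on $A_\theta\cap\Omega_0$
$$V(t)=N\iota y_j-\Delta+\nu^\top\{\boldsymbol\xi(t)-\mathbf E_t(w)\}+O\big(\delta\Delta+\delta^{1/2}Z+\delta^2RZ^3\big).\tag{A.18}$$
In particular,
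$$|V(t)-N\iota y_j+\Delta|\le C\delta\Delta+CZ^3(\Delta+\delta)^{1/2}.\tag{A.19}$$

**Step 3: a tail bound near an exceedance.** For $x\ge1$, let $\mathcal B(t,x)$ be the event that some $t'\in[0,t_*]$ satisfies $V(t')>-1$ and at least one of
$$V(t')>x,\qquad|V(t)-V(t')+\Delta|>C\delta\Delta+x(\Delta+\delta)^{1/2},$$
with $C$ as in (A.19). We claim that
$$\mathbb P(\mathcal B(t,x))\le Cp_0\exp(-cx^{1/3})+e^{-u^2}.\tag{A.20}$$

Suppose that $\mathcal B(t,x)\cap\Omega_0$ occurs, and take any $\theta$ in the cube $\widehat\theta_{t'}-(m/N)[0,1]^d$. The choice of $t_*$ gives
$$N\big(t_*\|\dot\theta\|+\delta t_*^2+t_*\|y\|\big)\le C(1+\bar y).\tag{A.21}$$
The difference $\Psi_{t'}(\theta)-\Psi_{t'}(\widehat\theta_{t'})$ is bounded by a multiple of the number of points in the strip that defines $\zeta_0$. The difference $\Psi_{t'}(\theta)-\Psi_0(\theta)$ is bounded by means of (A.14), (A.21) and the second term of $\zeta_0$. Hence $A_\theta$ occurs, if $C_1$ is large.

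By (A.4), $(\theta^{*\prime})_j=O(\|\dot\theta\|)$. So (A.21) also gives $V(t')=x'+O(\delta^{1/2}(1+\bar y))$, where $x'=N\iota y_j$. Consequently $x'\ge-2-\bar y$, and (A.19) gives $|x'|+Z\ge cx^{1/3}$.

The cube has volume $(m/N)^d$. By Fubini's theorem,
$$\mathbb P(\mathcal B(t,x)\cap\Omega_0)\le\Big(\frac Nm\Big)^d\int_{\|y\|\le C\delta,\ x'\ge-2-\bar y}\mathbb P\big(A_\theta,\ |x'|+Z\ge cx^{1/3}\big)\,d\theta.$$
On this domain $e^{-x'-c\bar y^2}\le Ce^{-|x'|-c\bar y^2/2}$. We apply (A.11) and change variables to $x'$ and $(\sqrt Ny_l)_{l\ne j}$. Since $\sqrt N\iota\sim u/\sigma$, this proves (A.20).

**Step 4: the local limit.** Put $\gamma=N^{1/2}G(v)=\beta/(\sqrt\lambda u)$. Along a subsequence, $\beta\tau=\gamma/(1+\gamma)$ converges to some $\vartheta\in[0,1]$. Fix $x_0\in(-1,0]$ and nonzero $s_1,\dots,s_l$. We show that $\mathbb P(V(0)>x_0)\sim p_0e^{-x_0}$ and that, given $V(0)>x_0$,
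$$\big(V(s_i\tau)-V(0)\big)_{i\le l}\ \Longrightarrow\ \big(W_\vartheta(s_i)\big)_{i\le l}.\tag{A.22}$$

Let $\mathcal C_\theta=\{N(\widehat\theta_0-\theta)\in m[0,1]^d\}$. For every event $A$,
$$\mathbb P(A)=(N/m)^d\int\mathbb P(A\cap\mathcal C_\theta)\,d\theta.\tag{A.23}$$
We may discard $\Omega_0^c$. We use the variables of Step 3, in which (A.11) provides an integrable bound. It is thus enough to fix $x'$ and $(\sqrt Ny_l)_{l\ne j}$. Then $\sqrt Ny\to y^\circ$ with $y_j^\circ=0$.

For $t\in\{0,s_1\tau,\dots,s_l\tau\}$, the variable
$$R^{-3/4}\sup\big\{\|\mathbf E_t(w)-\mathbf E_t(t\dot\theta)\|:N\|w-t\dot\theta\|\le R^{3/2}\big\}$$
is tame by (A.6). By (A.11), at an arbitrarily small relative cost, we may assume that these variables and the corresponding $Z$ are bounded. Then (A.15) gives $N\|w-t\dot\theta\|=O(R)$, and hence $\mathbf E_t(w)=\mathbf E_t(t\dot\theta)+o(R)$.

At $t=0$ we have $R=m$, and (A.12) gives
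$$N(\widehat\theta_0-\theta)=\mathbf N^{-1}\Psi_0(\theta)+o(m).$$
So $\mathcal C_\theta$ is enclosed between events $\{\mathbf N^{-1}\Psi_0(\theta)\in m\mathcal Q\}$, with cubes $\mathcal Q$ arbitrarily close to $[0,1]^d$. These events lie in $A_\theta$, and on them the weight $e^{-\nu^\top\Psi_0(\theta)}$ tends to one.

At $t=s_i\tau$ we have $R\asymp1/\delta$. So (A.18) gives $V(0)=x'+o(1)$ and
$$V(s_i\tau)-V(0)=\Xi_i-\Delta(s_i\tau)+o(1),\qquad\Xi_i=\nu^\top\{\boldsymbol\xi(s_i\tau)-\mathbf E_{s_i\tau}(s_i\tau\dot\theta)\}.$$
Here $\Delta(s\tau)\to\{(1-\vartheta)^2s^2+\vartheta|s|\}/2$.

Under $\mathbb P_\theta$, the $\Xi_i$ and $\mathbf S_N=N^{-1/2}\mathbf N^{-1}\tilde\Pi[K_{\mathbf U}\psi_\theta]$ are compensated Poisson integrals whose integrands tend uniformly to zero. Their joint limit is therefore Gaussian, and we identify it from the covariances.

* The vector $\mathbf S_N$ tends to $\mathbf S\sim\mathcal N(0,\omega\mathbf N^{-1}\mathbf T\mathbf N^{-1})$.
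* In $L^2$, $\nu^\top\boldsymbol\xi(s\tau)=-(1-\vartheta)s\,(\lambda\omega N)^{-1/2}\tilde\Pi[k'\psi_\theta]+o(1)$. This tends to $(1-\vartheta)s\Gamma$, and $\Gamma$ is independent of $\mathbf S_j$ because $\int kk'=0$.
* The regions between $\theta$ and $\theta+s\tau\dot\theta$ are nested for $s$ of one sign and disjoint for opposite signs. So $-\nu^\top\mathbf E_{s\tau}(s\tau\dot\theta)$ tends to $\sqrt\vartheta B(s)$. Its covariances with the preceding variables are $O(\delta\sqrt N\tau\|\dot\theta\|)=O(1/u)$.

We turn this into a local limit by the smoothing method of Stone [18]. Let $g$ be continuous and integrable, with compactly supported Fourier transform $\hat g$. For $b\in\mathbb R^l$,
$$\begin{aligned}&\Big(\frac{\sqrt N}m\Big)^d\mathbb E_\theta\Big[g\Big(\frac{\mathbf N^{-1}\Psi_0(\theta)}m\Big)e^{ib^\top\Xi}\Big]\\&\qquad=\frac1{(2\pi)^d}\int\hat g\Big(\frac{ma}{\sqrt N}\Big)\,\mathbb E_\theta\exp\Big\{\frac{ia^\top\mathbf N^{-1}\Psi_0(\theta)}{\sqrt N}+ib^\top\Xi\Big\}\,da.\end{aligned}$$
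On the support of the integrand $\|a\|=o(\sqrt N)$, so the characteristic function has modulus at most $Ce^{-c\|a\|^2}$. By (A.9) and dominated convergence, the limit is
$$\Big(\int g\Big)\,f_{\mathbf S}(y^\circ)\,\mathbb E\big[e^{ib^\top\Xi^\infty}\,\big|\,\mathbf S=y^\circ\big],$$
where $f_{\mathbf S}$ is the density of $\mathbf S$ and $\Xi_i^\infty=(1-\vartheta)s_i\Gamma+\sqrt\vartheta B(s_i)$. The same holds when $g$ is the indicator of a cube, because it lies between two admissible functions with arbitrarily close integrals.

We insert this limit, with (A.8) and (A.9), into (A.23). Integration over $(y_l^\circ)_{l\ne j}$ leaves the conditioning $\mathbf S_j=0$, which does not affect $\Xi^\infty$, and the factor $(\sigma\sqrt{2\pi})^{-1}$. The remaining measure is $e^{-u^2/2}e^{-x'}dx'/(\sqrt N\iota)$ on $x'>x_0$. This proves both claims.

**Step 5: conclusion.** Fix a small $\eta>0$ and consider the grid $\eta\tau\mathbb Z\cap[0,\ell]$. When $\Delta(t)$ is large, (A.20) with $x=\Delta(t)^{1/2}/4$ gives
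$$\mathbb P\big(V(0)>-1,\ V(t)>-1\big)\le Cp_0\exp(-c\Delta(t)^{1/6})+e^{-u^2}.$$
Recall that $\Delta(s\tau)\ge c|s|$ for $|s|\ge1$. So the sum of these probabilities over $t=i\eta\tau$, with $i_0<|i|\le\ell/(\eta\tau)$, is an arbitrarily small multiple of $p_0$ when $i_0$ is large.

We decompose according to the first grid point at which $V$ is maximal. Stationarity, (A.22) and the last bound give
$$\begin{gathered}\frac\tau{\ell p_0}\,\mathbb P\Big(\max_{\text{grid}}V>x_0\Big)\to e^{-x_0}H_\eta,\\H_\eta=\eta^{-1}\mathbb P\big(W_\vartheta(i\eta)<0\text{ for all }i\ne0\big).\end{gathered}\tag{A.24}$$

To remove the grid, fix $\kappa\in(0,1)$. Suppose that $V(0)\le-\kappa$ and $V(t')>0$ for some $t'\in[0,\eta\tau)$. Let $t_i$ be the largest multiple of $2^{-i}\eta\tau$ not exceeding $t'$, and choose $i_*$ with $\delta^2/2<2^{-i_*}\eta\le\delta^2$. Put $l_i=-\kappa(1+2^{-i/8})/2$. One of the following occurs.

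* $V(t_{i_*})\le-\kappa/2$. For each of the $O(\delta^{-2})$ possible values of $t_{i_*}$, we apply (A.20) at that point, with $t=0$ and $x=\kappa\delta^{-1/2}/2$. The total probability is $o(p_0)$.
* $V(t_i)>l_i$ and $V(t_{i-1})\le l_{i-1}$ for some $1\le i\le i_*$. The increment is at least $c\kappa2^{-i/8}$. At lag $2^{-i}\eta\tau$ we have $(\Delta+\delta)^{1/2}\le C(2^{-i}\eta)^{1/4}$. So (A.20) applies with $x=c\kappa2^{i/8}\eta^{-1/4}$ at each of the $2^i$ possible values of $t_i$.

Summing over $i$, we get
$$\limsup\ p_0^{-1}\,\mathbb P\Big(V(0)\le-\kappa,\ \sup_{[0,\eta\tau)}V>0\Big)=o(\eta)\qquad\text{as }\eta\downarrow0.\tag{A.25}$$
By (A.24) and (A.25), all limit points of $\tau\,\mathbb P(\mathcal E(v))/(\ell p_0)$ lie between $H_\eta$ and $e^\kappa H_\eta+o(\eta)/\eta$. Let $\eta\downarrow0$ and then $\kappa\downarrow0$. Lemma A.7 and $1/\tau=\sqrt\lambda\,u(1+\gamma)$ give
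$$\mathbb P(\mathcal E(v))\sim\frac{\ell p_0}\tau H(\vartheta)\sim\ell\,\frac{\sqrt\lambda}{2\pi}\,\mathcal H(\gamma)\,e^{-u^2/2}.$$
Every subsequence has a further subsequence along which this holds, so the first assertion is proved.

For the second, (A.25) for each sign reduces the problem to pairs of grid points, whose number is bounded by a power of $u$. After a shift, such a pair has $V(0)>-1$ and $V(t)\le-(2-o(1))u^2$. But $\Delta(t)\le(2-c)u^2$, because $\inf\rho>-1$ and $\beta=O(\delta u^2)$. So (A.20) applies with $x=cu$, and the sum over all pairs is $o(p_0)$. ∎

### A.5. Proof of Lemma A.7

We follow the method of [7]. The process $W=W_\vartheta$ is a Gaussian process with stationary increments, minus half its variance. By the Cameron–Martin formula, under the weight $e^{W(t)}$ the process $W(t+\cdot)-W(t)$ has the law of $W$.

Multiply the indicator that the maximum over $\eta\mathbb Z$ is attained at $0$ by $\sum_le^{W(l\eta)}/\sum_ie^{W(i\eta)}=1$, and apply this property to each term. We obtain
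$$H_\eta=\mathbb E\,\frac{\max_ie^{W(i\eta)}}{\eta\sum_ie^{W(i\eta)}}.$$
Almost surely, this ratio tends to $\sup e^W/\int e^W$ as $\eta\downarrow0$, and the limit is continuous in $\vartheta$.

For $\eta\le1/2$, both ratios are at most $2e^{O_i}$, where $O_i$ is the oscillation of $W$ on an interval $[i,i+1]$ containing the maximizer. On that interval $\sup W\ge0$. With $v_i=\operatorname{Var}W(i)\ge3|i|/4$, Gaussian concentration gives
$$\mathbb P\Big(\sup_{[i,i+1]}W\ge0\Big)\le Ce^{-cv_i},\qquad\mathbb Ee^{4O_i}\le Ce^{4\sqrt{v_i}}.$$
By the Cauchy–Schwarz inequality and summation over $i$, the ratios are bounded in $L^2$, uniformly in $\eta$ and $\vartheta$. Hence $H_\eta\to H(\vartheta)$, and $H$ is positive and continuous.

By [7, Thm. 1], the expectation of $\sup e^W/\int e^W$ for $W(t)=\sqrt2B(t)-|t|$ is the classical Pickands constant of index one, which equals $1$. A time change gives $H(1)=1/2$.

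Finally let $\vartheta<1$, and put $W^\circ(t)=\sqrt\vartheta B(t)-\vartheta|t|/2-(1-\vartheta)^2t^2/2$. The shift property of $\sqrt\vartheta B(t)-\vartheta|t|/2$ gives
$$\begin{aligned}\mathbb E\sup e^{W^\circ}&=\int\mathbb E\Big[e^{W^\circ(t)}\frac{\sup e^{W^\circ}}{\int e^{W^\circ}}\Big]dt\\&=\int e^{-(1-\vartheta)^2t^2/2}\,\mathbb E\Big[\frac{\sup e^W}{\int e^W}\,\Big|\,\Gamma=-(1-\vartheta)t\Big]dt=\frac{\sqrt{2\pi}}{1-\vartheta}\,H(\vartheta).\end{aligned}$$
By Brownian scaling, the left side is $\mathcal H(\vartheta/(1-\vartheta))$. ∎
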